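# A Short Proof of the Beta Ignorance Formulas for Continuous Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marmarelis, Ver Steeg, Jahanshad and Galstyan study hidden confounding of a continuous treatment through an *ignorance denominator*. Their main theorem puts its ingredients in closed form for Beta propensities. We give a short, self-contained route from their sensitivity model to that theorem. Averaging one Taylor formula produces the denominator, and integrating one derivative produces all three closed forms. No property of the Beta or Gamma function is used, and Kummer's function enters only through its defining series. The printed theorem omits a term from its second moment and is false as it stands. We prove the corrected statement for all parameter values.

## 1 INTRODUCTION

An observational study records how subjects responded to the doses they happened to receive. If a hidden variable influences both dose and response, the observed outcome density differs from the one that an intervention would produce. A sensitivity model limits this discrepancy.

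Marmarelis et al. [2022] introduced such a model for doses in $[0,1]$. They approximate the interventional density by dividing the observed one by a denominator built from three weighted expectations. Their Theorem 1 bounds the first expectation and evaluates the other two in the Beta family. We derive both the denominator and the theorem by elementary calculus.

### 1.1 RELATED WORKS.

The model is a continuous analogue of that of Tan [2006]. Marmarelis et al. [2022, §2.1 and §A] reach the denominator by splitting an integral into trusted and untrusted parts. They justify their theorem by observing that the weighted propensity is again a Beta density, and omit the computation. A later version [Marmarelis et al., 2023] keeps the splitting argument and adds other parametric families.

The closest earlier computation comes from approximation theory, where the weighted expectation is called a Beta operator with Jacobi weights. Gonska et al. [2014, Theorem 3.1 and Equation 4.1] obtain the two moments, stated for integer precision, from a three-term recursion. Their integration by parts is also the Stein identity of the Beta law [Goldstein and Reinert, 2013, Döbler, 2015]. The remaining formula is ordinarily read off from the integral representation of Kummer's function [DLMF, Equation 13.4.1].

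Our tools are classical too. Equation 7 below is Euler's reduction formula for the Beta integral [see Andrews et al., 1999, §1.1]. The propensity ratio, its exponential envelope, and its link to outcome densities by Bayes' rule all appear in Marmarelis et al. [2022]. Everything we need is proved here.

### 1.2 CONTRIBUTIONS.

We replace the splitting argument with a one-line exact identity (§2.1). We then state the corrected theorem (§2.2) and deduce its three formulas from a single two-term recurrence (§A). The proof is compared with earlier ones in §3, and a counterexample to the printed formula is given in §B.

### 1.3 POTENTIAL OUTCOMES AND SENSITIVITY.

Let $T\in[0,1]$ be the assigned treatment, $X$ the covariates, and $Y_t$ the potential outcome at dose $t$. The target is the density $p(y_t|x)$. Its counterpart $p(y_t|\tau,x)$ among subjects with $T=\tau$ is observable only at $\tau=t$.

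**On notation.** Fix $t$, $x$, and a value $y_t$ with $p(y_t|x)>0$. We suppress them in the propensity ratio and its logarithmic derivative,

$$
\Lambda(\tau)\triangleq\frac{p(\tau|y_t,x)}{p(\tau|x)},\qquad \gamma\triangleq(\log\Lambda)'.
$$

The ratio is taken to be positive and differentiable. Values at the endpoints are understood as limits, since a Beta density can vanish or diverge there.

**Definition 1** (δMSM; Marmarelis et al., 2022). The infinitesimal marginal sensitivity model with factor $\Gamma\ge1$ requires $|\gamma|\le\log\Gamma$.

## 2 THE FRAMEWORK

We keep the two hypotheses of the original paper.

**Assumption 1** (Bounded Confounding). The δMSM holds with factor $\Gamma$.

**Assumption 2** (Anchor at Zero). The two propensities agree at dose zero, in the sense that $\Lambda(0)=1$.

Thus $\Lambda(\tau)=\exp\int_0^\tau\gamma$, which is the original definition of $\Lambda$, and so

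$$
\Gamma^{-\tau}\le\Lambda(\tau)\le\Gamma^{\tau}.\tag{1}
$$

### 2.1 THE DENOMINATOR AS AN AVERAGE.

Given trust weights $0\le w_t(\tau)\le1$, write $\mathbb E_\tau$ for expectation under the probability density $q(\tau)\propto w_t(\tau)p(\tau|x)$. When $\gamma'(t)$ exists, the ignorance denominator [Marmarelis et al., 2022, Equation 7] is

$$
d\triangleq\mathbb E_\tau[\Lambda]-(\gamma\Lambda)(t)\,\mathbb E_\tau[\tau-t]-\tfrac12\big((\gamma'+\gamma^2)\Lambda\big)(t)\,\mathbb E_\tau[(\tau-t)^2].\tag{2}
$$

Here $\gamma\Lambda=\Lambda'$ and $(\gamma'+\gamma^2)\Lambda=\Lambda''$. Define the Taylor remainder $R$ by

$$
\Lambda(\tau)=\Lambda(t)+\Lambda'(t)(\tau-t)+\tfrac12\Lambda''(t)(\tau-t)^2+R(\tau).
$$

Applying $\mathbb E_\tau$, and then Bayes' rule, gives

$$
d-\mathbb E_\tau[R]=\Lambda(t)=\frac{p(y_t|t,x)}{p(y_t|x)}.\tag{3}
$$

This identity is exact. Dropping the remainder leaves precisely the original approximation, $\tilde p(y_t|x)=p(y_t|t,x)/d$.

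### 2.2 BETA WEIGHTS AND PROPENSITIES.

Let $\alpha=\alpha(x)$, $\beta=\beta(x)$ and $r$ be positive reals. The parametrization in Equations 8 and 9 of Marmarelis et al. [2022] is

$$
p(\tau|x)\propto\tau^{\alpha-1}(1-\tau)^{\beta-1},\qquad w_t(\tau)\propto\tau^{rt}(1-\tau)^{r(1-t)}.
$$

Put

$$
a\triangleq\alpha+rt,\qquad s\triangleq\alpha+\beta+r.
$$

In their notation, $a=\alpha+a_t-1$. With $(a)_n=a(a+1)\cdots(a+n-1)$ and $(a)_0=1$, Kummer's function is defined by

$$
{}_1F_1(a;s;z)\triangleq\sum_{n\ge0}\frac{(a)_n}{(s)_n}\frac{z^n}{n!}.
$$

**The findings.** The theorem follows from Equation 1 and the fact that $\tau^{n+1}(1-\tau)q(\tau)$ vanishes at both endpoints. The full proof is in §A.

**Theorem 1** (Beta Parametrizations; Marmarelis et al., 2022, corrected). *Under Assumptions 1 and 2, for all $\alpha,\beta,r>0$ and $t\in[0,1]$, the expectations in Equation 2 satisfy*

$$
{}_1F_1(a;s;-\log\Gamma)\;\le\;\mathbb E_\tau[\Lambda]\;\le\;{}_1F_1(a;s;\log\Gamma),\tag{4}
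$$

$$
\mathbb E_\tau[\tau-t]=\frac{(1-t)\alpha-t\beta}{s},\tag{5}
$$

$$
\mathbb E_\tau[(\tau-t)^2]=\frac{\big((\alpha+\beta)^2+\alpha+\beta-r\big)t^2-(2\alpha^2+2\alpha\beta+2\alpha-r)\,t+\alpha(\alpha+1)}{s(s+1)}.\tag{6}
$$

**Bounding the denominator.** The original paper also assumes $|(\gamma'+\gamma^2)\Lambda|\le\gamma^2\Lambda+\varepsilon$. Theorem 1 does not need this hypothesis. When it is granted, Equations 1 and 2 give

$$
\big|d-\mathbb E_\tau[\Lambda]\big|\le\Gamma^t\log\Gamma\,\big|\mathbb E_\tau[\tau-t]\big|+\tfrac12\big(\Gamma^t\log^2\Gamma+\varepsilon\big)\,\mathbb E_\tau[(\tau-t)^2],
$$

so the theorem encloses $d$ in a closed-form interval.

## 3 DISCUSSION

Table 1 compares each step with the shortest earlier treatments that we know.

| Step | Earlier argument | Present argument |
|---|---|---|
| Denominator | Split the marginalization integral, rewrite the untrusted part, solve for $p(y_t\mid x)$, convert two counterfactual derivatives, and solve again | Average Taylor's formula for $\Lambda$ |
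| Two moments | Quote the Beta moments, or derive a test-function identity, recenter it at $t$, and extract a three-term recursion | Equation 7 at $n=0,1$ |
| Kummer bounds | Invoke the integral representation of ${}_1F_1$ | Equation 7, iterated and summed |

Table 1. The steps from the sensitivity model to Theorem 1.

The main saving is in the first row. The target $p(y_t|x)$ is a constant factor of $p(y_t|\tau,x)=p(y_t|x)\Lambda(\tau)$. Expanding $\Lambda$ removes that factor at the outset, so nothing has to be split or solved for.

The saving in the other rows is more modest, because the Beta moments are textbook facts. There, one differentiation replaces every imported formula and makes a separate recursion for centered moments unnecessary. No normalizing constant is evaluated, and $t=0,1$ need no special treatment.

**Scope.** Like the original, Theorem 1 concerns the approximate denominator $d$ and makes no claim of sharpness. By Equations 1 and 3, the exact denominator is $\Lambda(t)\in[\Gamma^{-t},\Gamma^t]$, whatever the weights. Dalal and Tchetgen Tchetgen [2025] work directly with likelihood-ratio bounds of this kind in a related sensitivity model.

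## 4 CONCLUSION

The ignorance denominator equals the propensity ratio at the target dose plus an averaged Taylor remainder. In the Beta family, a single recurrence supplies all of its closed forms.

## REFERENCES

George E. Andrews, Richard Askey, and Ranjan Roy. *Special Functions*. Cambridge University Press, 1999.

Abhinandan Dalal and Eric J. Tchetgen Tchetgen. Partial identification of causal effects for endogenous continuous treatments. *arXiv:2508.13946*, 2025.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 13. https://dlmf.nist.gov/13.

Christian Döbler. Stein's method of exchangeable pairs for the Beta distribution and generalizations. *Electronic Journal of Probability*, 20, 2015. arXiv:1411.4477.

Larry Goldstein and Gesine Reinert. Stein's method for the Beta distribution and the Pólya–Eggenberger urn. *Journal of Applied Probability*, 50, 2013. arXiv:1207.1460.

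Heiner Gonska, Ioan Raşa, and Elena Dorina Stănilă. Beta operators with Jacobi weights. *arXiv:1402.3485*, 2014.

Myrl G. Marmarelis, Greg Ver Steeg, Neda Jahanshad, and Aram Galstyan. Bounding the effects of continuous treatments for hidden confounders. Earlier version of *arXiv:2204.11206*, 2022.

Myrl G. Marmarelis, Elizabeth Haddad, Andrew Jesson, Neda Jahanshad, Aram Galstyan, and Greg Ver Steeg. Partial identification of dose responses with hidden confounders. In *Uncertainty in Artificial Intelligence*, 2023. arXiv:2204.11206.

Zhiqiang Tan. A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association*, 101(476):1619–1637, 2006.

## A PROOF OF THEOREM 1

*Proof.* We have $q(\tau)=C\tau^{a-1}(1-\tau)^{s-a-1}$ for some constant $C$, with $0<a<s$. For each integer $n\ge0$, the function $C\tau^{a+n}(1-\tau)^{s-a}$ is continuous on $[0,1]$ and vanishes at both ends. Its derivative on $(0,1)$ is the integrable function $[(a+n)-(s+n)\tau]\,\tau^nq(\tau)$, which therefore has integral zero. Hence

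$$
(s+n)\,\mathbb E_\tau[\tau^{n+1}]=(a+n)\,\mathbb E_\tau[\tau^n],\qquad\text{so}\qquad \mathbb E_\tau[\tau^n]=\frac{(a)_n}{(s)_n}.\tag{7}
$$

The series of $e^{z\tau}$ converges uniformly on $[0,1]$, so averaging it term by term gives $\mathbb E_\tau[e^{z\tau}]={}_1F_1(a;s;z)$. With $z=\pm\log\Gamma$, the average of Equation 1 is Equation 4.

Next, $\mathbb E_\tau[\tau-t]=(a-st)/s$ and $a-st=(1-t)\alpha-t\beta$, which is Equation 5.

Finally, expand the square and substitute $a=\alpha+rt$:

$$
\begin{aligned}
s(s+1)\,\mathbb E_\tau[(\tau-t)^2]&=a(a+1)-2a(s+1)t+s(s+1)t^2\\
&=\alpha(\alpha+1)-\big[2\alpha(s-r+1)-r\big]t+\big[(s-r)^2+s-2r\big]t^2.
\end{aligned}
$$

Since $s-r=\alpha+\beta$, this is Equation 6. $\square$

## B ON THE PRINTED SECOND MOMENT

In Theorem 1 of Marmarelis et al. [2022], the coefficient of $t^2$ contains $\alpha^2+\beta^2$ where Equation 6 has $(\alpha+\beta)^2$. The formulas are otherwise the same.

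Take $\alpha=\beta=r=2$ and $t=\tfrac12$. The printed formula gives

$$
\frac{10/4-9+6}{42}=-\frac1{84},
$$

which cannot be the expectation of a square. Equation 6 gives $1/28$, the variance of the $\mathrm{Beta}(3,3)$ law. Equation 6 also agrees with Equation 4.1 of Gonska et al. [2014] when their $(n,\alpha,\beta,x)$ is replaced by $(r,\alpha-1,\beta-1,t)$.
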